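# A one-dimensional proof of convergence for homogeneous pursuit in the β-model

Claude

*Autonomous unpublished manuscript*

## Abstract

Homogeneous Pursuit (HP), introduced by Shang, Chen and Wen, fits a $\beta$-model in which all but $s$ of the $n$ nodes share one parameter. Their main theorem says that, when the right support is identified, the iterates approach the maximum likelihood estimator geometrically, up to a small remainder. We give a short, elementary proof. Whatever the active set, the fitted baseline stays within $O(s/n)$ of its starting value, so each coordinate follows its own contraction of an interval. The argument needs no matrix estimates and no consistency theorem. It allows wrong supports at earlier iterations, removes one hypothesis, and gives a smaller remainder. The same observation proves consistency of the criterion GIC\*, by adding or deleting one node at a time.

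## 1 Introduction

In many networks a few nodes are unusually well or poorly connected, while the rest behave alike. The Erdős–Rényi model has one parameter and cannot express this. The $\beta$-model has one parameter per node. For it, Chatterjee, Diaconis and Sly (2011) proved consistency of the maximum likelihood estimator (MLE) and geometric convergence of a fixed-point iteration. Rinaldo, Petrović and Fienberg (2013) characterized existence of the MLE; see also Vojnović and Wang (2026).

Between these two models lies the sparse $\beta$-model of Chen, Kato and Leng (2021), in which a few nodes rise above a common baseline. Shang, Chen and Wen (2026), cited below as SCW, allow deviations of either sign and fit the model by hard thresholding. General convergence results for hard thresholding need a small condition number or an enlarged sparsity level (Blumensath and Davies, 2009; Jain, Tewari and Kar, 2014). We know of no proofs of the SCW theorems other than the original ones, which run as follows.

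1. For convergence, the contraction conditions of Balakrishnan, Wainwright and Yu (2017) are checked for an auxiliary sequence in $\mathbb R^n$. Passing to the actual iterates requires an error bound for the MLE. That bound uses consistency, a central limit theorem, and the approximate inverse of the information matrix from Yan and Xu (2013).
2. For selection, four propositions compare deviances with Kullback–Leibler projections uniformly over supports, in the manner of Fan and Tang (2013).

This paper replaces both arguments.

1. We reduce the iteration to a scalar recursion and read the convergence theorem off it.
2. We use the same reduction to bound the likelihood gained by freeing one node. This gives selection consistency.

Several ideas are borrowed. The separation of global from local parameters, and the comparison of supports through degrees, appear in Chen, Kato and Leng (2021). Perry and Wolfe (2012) approximate the MLE through degrees in a different regime. Our existence proof uses the fractional edge weights of Rinaldo, Petrović and Fienberg (2013). The row-sum bound in Lemma 3 is modelled on Chatterjee, Diaconis and Sly (2011). No result of these papers, or of SCW, is assumed.

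Section 2 describes the algorithms and the reduction. Section 3 states the results, numbered as in SCW. Appendices A and B contain the proofs.

## 2 Model and Methodology

### 2.1 Model setting

Let $\sigma(t)=e^t/(1+e^t)$, and let $\|\cdot\|$ be the Euclidean norm. Nodes $i\ne j$ of $[n]$ are joined independently with probability $\sigma(\beta_i^*+\beta_j^*)$. The degrees are $d_1,\dots,d_n$, with mean $\bar d$. The negative log-likelihood is
$$
\ell(\beta)=-\sum_i d_i\beta_i+\sum_{i<j}\log(1+e^{\beta_i+\beta_j}).
$$
For $A\subset[n]$, put $V_A=\{b\mathbf 1+u: b\in\mathbb R,\ \operatorname{supp}u\subset A\}$. Let $\hat\beta(A)=\hat b\mathbf 1+\hat u$ be the minimizer of $\ell$ on $V_A$. The HP problem is
$$
\min\{\ell(\beta):\ \beta\in V_A\text{ for some }A\text{ with }|A|=s\}.\tag{1}
$$
The true parameter is $\beta^*=b^*\mathbf 1+u^*$, with $A^*=\operatorname{supp}u^*$ and $s^*=|A^*|$. We also write
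$$
q_j=\frac{d_j}{n-1},\qquad q=\frac{\bar d}{n-1},\qquad \bar b=\tfrac12\operatorname{logit}q,\qquad a_j=2(q_j-q).
$$

### 2.2 Algorithm with fixed sparsity level

Define $T(\beta)=\beta-\frac{2}{n-1}\nabla\ell(\beta)$ and
$$
p_A(\beta)=\frac{\sum_{i\notin A}d_i-\sum_{i\in A}d_i+\sum_{i,j\in A,\,i\ne j}\sigma(\beta_i+\beta_j)}{(n-|A|)(n-|A|-1)}.
$$
At $\hat\beta=\hat\beta(A)$ we have $\partial_j\ell=0$ for $j\in A$, and $\sum_{j\notin A}\partial_j\ell-\sum_{j\in A}\partial_j\ell=0$. These equations read
$$
T_j(\hat\beta)=\hat\beta_j\quad(j\in A),\qquad \sigma(2\hat b)=p_A(\hat\beta).\tag{2}
$$

**Algorithm 1 (SCW).** Start from $b^0=\bar b$, $u^0=0$ and $\beta_{\rm ini}=\beta^0=\bar b\mathbf 1$. For $m=0,1,\dots$:

1. Compute $v^m=T(\beta^m)-b^m\mathbf 1$, and let $A^{m+1}$ index the $s$ largest $|v_j^m|$.
2. Let $u^{m+1}$ equal $v^m$ on $A^{m+1}$ and zero elsewhere. Put $\beta^{m+1}=b^m\mathbf 1+u^{m+1}$.
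3. Put $b^{m+1}=\frac12\operatorname{logit}p_{A^{m+1}}(\beta^{m+1})$.

The quantity $\Delta_j$ ranked by SCW is $\frac{n-1}{4}(v_j^m)^2$. Ties are broken arbitrarily so that $|A^{m+1}|=s$, as their baseline formula presupposes. The run stops when $m=m_{\max}$ or when $\|\beta^{m+1}-\beta^m\|$ falls below a tolerance. Except in Theorem 3.3, we study the whole unstopped sequence.

The lemmas below are deterministic. They assume
$$
\kappa\le q_j\le1-\kappa\ \text{ for all }j,\qquad 1\le s\le cn,\tag{D}
$$
where $\kappa\in(0,\frac12]$ and $c=c(\kappa)>0$ is small enough. Their implied constants depend only on $\kappa$. The scalar map that drives the iteration is
$$
\varphi(t)=t-2\{\sigma(2\bar b+t)-q\},\qquad \varphi(0)=0,\qquad \tfrac12\le\varphi'<1 .
$$

**Lemma 1 (decoupling).** *Assume (D) and let $|A|\le s$. The iterates are well defined, and $\hat\beta=\hat\beta(A)$ exists and is unique. With $\zeta=1-\kappa/2$ and $\varepsilon=C_0(\kappa)s/n$, the following hold for all $m\ge0$ and all $j$.*

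- *(i) $p_A(\beta)=q+O(s/n)$ for every $\beta$. Hence $b^m$ and $\hat b$ equal $\bar b+O(s/n)$.*
- *(ii) $|v_j^m-a_j-\varphi(u_j^m)|\le\varepsilon$ and $|T_j(\hat\beta)-\hat b-a_j-\varphi(\hat u_j)|\le\varepsilon$.*
- *(iii) Each of $|u_j^m|$, $|v_j^m|$, $|\hat u_j|$ is at most $(|a_j|+\varepsilon)/(1-\zeta)$.*
- *(iv) If $j\in A$, then $|v_j^m-\hat u_j|\le\zeta|u_j^m-\hat u_j|+2\varepsilon$.*

Since $v_j^0=a_j$, the set $A^1$ consists of the $s$ nodes whose degrees lie farthest from $\bar d$. Afterwards, only nodes of nearly average degree can enter or leave.

**Lemma 2 (changes of support).** *Assume (D), and let $\tau$ be the $s$-th largest $|a_j|$. If $\tau>4\varepsilon$, then $A^m=A^1$ for all $m\ge1$. If $\tau\le4\varepsilon$, then every node $j$ lying outside some $A^m$ has $a_j=O(s/n)$.*

### 2.3 Algorithm with tuned sparsity level

Let $\lambda=\log\binom n2\cdot\log\log n$, and let $K=s_{\max}$ be the largest level searched.

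**Algorithm 2 (SCW).** List the levels $s\le K$ for which the $s$-th largest degree exceeds the $(s+1)$-th. Run Algorithm 1 at each listed level. Return the output, with its active set, that minimizes $\mathrm{GIC}^*(s)=2\ell(\text{output})+\lambda s$.

## 3 Theoretical properties

**Condition A.** *$\|\beta^*\|_\infty\le L$ for a constant $L$, and $1\le s^*=o(n)$.*

The bound on $\beta^*$ is part of SCW's Condition 3.3, and $s\ll n$ is the regime they work in. We do not assume their Condition 3.1. Removing it matters: it asks for $\sum_i d_i=O(n^{2-\rho})$ with $\rho>0$, and this fails with probability tending to one when $\beta^*$ is bounded.

### 3.1 Main results

**Theorem 3.1.** *Assume Condition A and run Algorithm 1 with $s=s^*$. There are constants $\zeta\in(0,1)$ and $C$, depending only on $L$, such that the following holds with probability tending to one. The estimator $\hat\beta(A^*)$ exists, and (1) has a solution. If $A^k=A^*$ for at least one $k\ge1$, then for every $m\ge0$:*

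*(a)*
$$\|\beta^{m+1}-\hat\beta(A^*)\|\le\zeta^m\|\beta_{\rm ini}-\hat\beta(A^*)\|+Cs^{3/2}n^{-1};$$

*(b) for every solution $\hat\beta$ of (1),*
$$\|\beta^{m+1}-\hat\beta\|\le\zeta^m\|\beta_{\rm ini}-\hat\beta\|+Cs^{3/2}n^{-2/3}.$$

SCW's Theorem 3.1 asserts that, for some $\xi$ with $\eta:=\xi\sqrt{n-s}\to0$,
$$
\|\beta^{m+1}-\hat\beta\|\le\frac{\zeta^m}{1-\eta}\|\beta_{\rm ini}-\hat\beta\|+\frac{\eta}{1-\eta}\,s^{3/2}\,O_p\!\left(\frac{o((\log s)^6)}{\sqrt n}\right).\tag{3}
$$
This follows on taking $\xi=n^{-3/5}$. Both of our remainders are then $\eta s^{3/2}n^{-1/2}\cdot O(n^{-1/15})$, so no logarithmic factor is needed. The $\xi$ in SCW's proof is at least $(s-1)/(n-s)$, which confines that proof to $s=o(\sqrt n)$.

SCW's proof takes the solution of (1) to have support $A^*$, so part (a) is what replaces it. Part (b) removes that tacit assumption, with no condition on signal strength. If the support is right from the first step, Lemma 3 in Appendix B gives (3) for $\hat\beta(A^*)$ with no remainder, from any bounded start in $V_{A^*}$.

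**Corollary 3.2.** *In the setting of Theorem 3.1, if $A^k=A^*$ for some $k$, then, uniformly in $m$,*
$$
\|\beta^{m+1}-\beta^*\|\le\zeta^m\|\beta_{\rm ini}-\hat\beta(A^*)\|+O_p\big(\sqrt{s/n}+s^{3/2}/n\big).
$$

For bounded $\beta^*$, this improves the rate $\sqrt{s^3/n}$ in SCW's Corollary 3.2.

### 3.2 Consistent selection of the sparsity level

Let $\gamma=\min_{j\in A^*}|u_j^*|$ and $F(A)=2\ell(\hat\beta(A))+\lambda|A|$.

**Condition B.** *$s^*\le K=O(\sqrt n)$ and $n\gamma^2/\lambda\to\infty$.*

When $s^*\le K$, this follows from SCW's Conditions 3.2 and 3.4. Indeed, resetting the weakest signal to $b^*$ costs at most $(n-1)\gamma^2/8$ in Kullback–Leibler divergence. Their gap $\delta_n(K)$ is therefore at most $\gamma^2/(4n)$, and their Condition 3.4 forces the stronger requirement $n\gamma^2/(K\lambda)\to\infty$.

**Theorem 3.3.** *Under Conditions A and B, the following hold for large $n$ with probability at least $1-2/n$.*

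*(a) $F(A)\ge F(A^*)+\lambda/2$ for every $A\ne A^*$ with $|A|\le K$.*

*(b) Suppose the tolerance is at most $n^{-1/2}$ and $m_{\max}/\log n\to\infty$. Then Algorithm 2 returns $A^*$ if and only if $s^*$ is on its list. The level $s^*$ is on the list if $u_j^*>0$ for all $j\in A^*$.*

SCW's proof of their Theorem 3.3 addresses part (a): it compares exact MLEs over all supports. Their statement about Algorithm 2 leaves implicit that the runs have converged and that $s^*$ is searched. Part (b) spells out both provisos. The second is necessary, since the algorithm cannot return an unlisted level, and it disappears if all $s\le K$ are searched.

## 4 Conclusion and Discussion

Almost every potential neighbour of a node carries the baseline parameter, and the total degree fixes that parameter to within $O(s/n)$. HP is therefore a collection of nearly independent scalar iterations. Convergence, stability of the support and consistency of GIC\* all follow from this.

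Like SCW's two theorems, ours assume bounded parameters and so concern dense networks. They do not cover the sparse networks of SCW's simulations. There, an active coordinate can rise by at most $2d_j/(n-1)$ per step, which suggests that a larger step size is needed for a rate independent of $n$.

## A Proofs of main results

We use two classical facts about a sum $S$ of $N$ independent Bernoulli variables.

- Hoeffding's (1963) inequality gives $P(|S-\mathbb ES|>t)\le2e^{-2t^2/N}$.
- The Berry–Esseen theorem (Feller, 1971, §XVI.5) gives $P(x\le S\le x+h)=O\big((h+1)/\sqrt{\operatorname{Var}S}\big)$, uniformly in $x$ and $h\ge0$. This is needed only for Theorem 3.1(b).

Throughout, $n$ is large and constants depend only on $L$ (in A.3, also on the constant in $K=O(\sqrt n)$). By Hoeffding's inequality, the event
$$\mathcal E=\Big\{\max_j|d_j-\mathbb Ed_j|\le\sqrt{n\log n}\Big\}$$
has probability at least $1-2/n$. We work on $\mathcal E$, where (D) holds with $\kappa=\sigma(-2L)/2$. Since $\mathbb Eq_j=\sigma(2b^*+u_j^*)+O(s^*/n)$, we also have
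$$
a_j=2\{\sigma(2b^*+u_j^*)-\sigma(2b^*)\}+O(\omega),\qquad \omega:=\sqrt{(\log n)/n}+s^*/n.\tag{A.1}
$$

### A.1 Proof of Theorem 3.1

**Part (a).** Fix $k\ge1$ and any set $A$ of size $s$. Write $\hat\beta=\hat\beta(A)$ and
$$\delta=s/n+\max\{|a_j|:j\in A\,\triangle\,A^k\},$$
with $\max\varnothing=0$. We show that
$$
\|\beta^{m+1}-\hat\beta\|\le\zeta^m\|\beta^0-\hat\beta\|+O(\sqrt s\,\delta).\tag{A.2}
$$
Part (a) is the case $A=A^k=A^*$, in which $\delta=s/n$.

Call a node *unsettled* if it lies in some but not all of $A,A^1,A^2,\dots$. Such a node either belongs to $A\,\triangle\,A^k$, or lies in some but not all of $A^1,A^2,\dots$. By Lemma 2, every unsettled node has $a_j=O(\delta)$.

First let $j$ be one of the at most $2s$ nodes of $A\cup A^{m+1}$. Then
$$|u_j^{m+1}-\hat u_j|\le\zeta^{m+1}|\hat u_j|+O(\delta).$$
For an unsettled node, this follows from Lemma 1(iii). Any other such node lies in all the sets, and we iterate Lemma 1(iv) from $u_j^0=0$. All baselines agree up to $O(s/n)$ by Lemma 1(i), so
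$$|\beta_j^{m+1}-\hat\beta_j|\le\zeta^{m+1}|\beta_j^0-\hat\beta_j|+O(\delta).$$

At every remaining node the error is $b^m-\hat b$. For $m=0$, this equals $\beta_j^0-\hat\beta_j$. For $m\ge1$, the fractions $p_{A^m}(\beta^m)$ and $p_A(\hat\beta)$ have the same denominator. Because $|A^m|=|A|$, their numerators differ by
$$
(n-1)\Big(\sum_{j\in A\setminus A^m}a_j-\sum_{j\in A^m\setminus A}a_j\Big)+O(s^2)=O(ns\delta).
$$
By (2) and Lemma 1(i), $b^m-\hat b=O(s\delta/n)$. These nodes therefore contribute $O(s\delta/\sqrt n)=O(\sqrt s\,\delta)$ to the norm. The triangle inequality gives (A.2). ∎

**Part (b).** By Lemma 1, problem (1) has solutions, and each has the form $\hat\beta=\hat\beta(A)$ with $|A|=s$. Let $M=\max_{i\notin A^*}|d_i-\bar d|$, which is $O(n\omega)$ by (A.1). We claim that
$$
|d_j-\bar d|\le M+O(s+\log n)\qquad(j\in A^*\setminus A).\tag{A.3}
$$

Given such a $j$, choose $i\in A\setminus A^*$. Put $t=\hat u_i$, which is $O(\omega)$ by Lemma 1(iii), and $\beta^\circ=\hat\beta-t\mathbf e_i$. Both $i$ and $j$ sit at the baseline of $\beta^\circ$. Hence, with one function $\Psi$,
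$$
\ell(\beta^\circ+x\mathbf e_l)=\Psi(x)-x(d_l-\bar d)\qquad(l=i,j).
$$
Here $\Psi'(0)=\sum_{l\ne i}\sigma(\hat b+\beta_l^\circ)-\bar d=O(s)$ and $|\Psi'''|\le n$. Thus
$$|\Psi(t)-\Psi(-t)|=|t|\,O(s+nt^2)=|t|\,O(s+\log n).$$
Every point $\beta^\circ+x\mathbf e_j$ is feasible for (1). If $t\ne0$, comparing $\hat\beta$ with $x=\pm t$ gives $|d_j-\bar d|\le|d_i-\bar d|+O(s+\log n)$. If $t=0$, optimality of $x=0$ gives $d_j-\bar d=\Psi'(0)=O(s)$. This proves (A.3).

Suppose $s>n^{1/5}$. By (A.1) and (A.3), $a_j=O(\omega)$ on $A\,\triangle\,A^*$. So (A.2) holds with remainder $O(\sqrt s\,\omega)=O(s^{3/2}n^{-2/3})$.

Suppose $s\le n^{1/5}$. Since $A^k=A^*$, Lemma 2 shows that either $A^1=A^*$ or $M=O(s)$. In both cases $|d_j-\bar d|\ge M-O(s)$ on $A^*$. If $A\ne A^*$, then by (A.3) some $j\in A^*$ satisfies
$$
\big|\,|d_j-\bar d|-M\,\big|\le C_1(s+\log n)\tag{A.4}
$$
for a constant $C_1$.

We bound the unconditional probability of (A.4). Deleting the edges at $j$ changes $\bar d$ by at most $2$ and $M$ by at most $3$. Given all other edges, (A.4) therefore confines $d_j$ to two fixed intervals of length $O(s+\log n)$. Since $\operatorname{Var}d_j\ge(n-1)\sigma'(2L)$, the probability that (A.4) holds for some $j\in A^*$ is $O(s(s+\log n)/\sqrt n)\to0$. Outside this event $A=A^*$, and part (a) applies. ∎

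### A.2 Proof of Corollary 3.2

Let $\hat\beta=\hat\beta(A^*)$, and let $Q$ be the edge density among the nodes outside $A^*$. Edges between $A^*$ and its complement cancel in the numerator of $p_{A^*}$, so (2) gives $\sigma(2\hat b)=Q+O(s^2/n^2)$. Now $Q$ has mean $\sigma(2b^*)$ and variance $O(n^{-2})$. Hence $\hat b-b^*=O_p(1/n+s^2/n^2)$.

For $j\in A^*$, (2) gives $\sigma(\hat\beta_j+\hat b)=q_j+O(s/n)$, while $\sigma(\beta_j^*+b^*)=\mathbb Eq_j+O(s/n)$. Take logits and use $\operatorname{Var}q_j=O(1/n)$ to get
$$
\|\hat\beta-\beta^*\|\le\sqrt n\,|\hat b-b^*|+O_p\big(\sqrt{s/n}+s^{3/2}/n\big)=O_p\big(\sqrt{s/n}+s^{3/2}/n\big).
$$
Combine this with Theorem 3.1(a). ∎

### A.3 Proof of Theorem 3.3

Here $\omega=O(\sqrt{(\log n)/n})=o(\gamma)$. By (A.1),
$$
a_j=O(\omega)\quad(j\notin A^*),\qquad |a_j|\ge\sigma'(2L)\gamma\quad(j\in A^*).\tag{A.5}
$$

**Part (a).** Apply Lemma 1 with $s=K$, so that $\varepsilon=O(n^{-1/2})$. Let $|A|<K$ and $j\notin A$. By Lemma 1(ii),
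$$g:=-\partial_j\ell(\hat\beta(A))=\tfrac{n-1}2\{a_j+O(\varepsilon)\}.$$
By Lemma 1(iii), $\hat\beta(A\cup\{j\})\in V_A+t\mathbf e_j$ with $t=O(|a_j|+\varepsilon)$. We have
$$
\frac{2g^2}{n-1}\le\ell(\hat\beta(A))-\ell(\hat\beta(A\cup\{j\}))\le gt .
$$
The lower bound comes from moving coordinate $j$ alone, since $\partial_j^2\ell\le(n-1)/4$. The upper bound is convexity, since $\nabla\ell(\hat\beta(A))$ is orthogonal to $V_A$.

By (A.5), this gain is $O(\log n)=o(\lambda)$ for $j\notin A^*$. For $j\in A^*$, it is at least a constant times $n\gamma^2$, and so exceeds $\lambda$. Thus deleting a node outside $A^*$, or adding a node of $A^*$, lowers $F$ by at least $\lambda/2$. Any $A\ne A^*$ is turned into $A^*$ by such deletions followed by such additions, and the size never exceeds $K$. ∎

**Part (b).** Take $s=s^*$. By (A.5) and Lemma 2, $A^m=A^*$ for all $m\ge1$. The run does not stop at its first step, since $\|\beta^1-\beta^0\|\ge\tau>n^{-1/2}$.

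Let $r$ be the output minus $\hat\beta(A^*)$, and apply Lemma 3 below. If the tolerance stops the run, then $\|r\|\le\zeta_1(\|r\|+n^{-1/2})$. Otherwise $\|r\|=O(\zeta_1^{m_{\max}}\sqrt n)$. Either way, $\|r\|=O(n^{-1/2})$. Since $r\in V_{A^*}$ and $\sigma'\le\frac14$, Taylor's theorem gives
$$
\mathrm{GIC}^*(s^*)\le F(A^*)+\tfrac14\sum_{i<j}(r_i+r_j)^2=F(A^*)+O(1).
$$
The output at any other level $s$ lies in some $V_A$ with $|A|=s$. By part (a), $\mathrm{GIC}^*(s)\ge F(A)\ge F(A^*)+\lambda/2$. So $s^*$ wins whenever it is listed.

Finally, if $u^*>0$ on $A^*$, then (A.1) shows that every degree in $A^*$ exceeds every degree outside it. Hence $s^*$ is listed. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma 1

*Part (i).* The numerator of $p_A$ is $n(n-1)q+O(sn)$, and the denominator is $n(n-1)+O(sn)$. So $p_A=q+O(s/n)$. For small $c$, this lies in $[\kappa/2,1-\kappa/2]$, where the logit is Lipschitz. The claim for $\hat b$ follows from (2) once existence is known.

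*Existence.* Define symmetric weights
$$
\pi_{ij}=\begin{cases}1/2,& i,j\in A,\\[2pt] \{d_i-(|A|-1)/2\}/(n-|A|),& i\in A,\ j\notin A,\\[2pt] p_A(0),& i,j\notin A.\end{cases}
$$
For small $c$, all of them lie in $(0,1)$. They reproduce $d_i$ for each $i\in A$, and also $\sum_{i\notin A}d_i$. On $V_A$, therefore,
$$\ell(\beta)=\sum_{i<j}\big\{\log(1+e^{\beta_i+\beta_j})-\pi_{ij}(\beta_i+\beta_j)\big\}.$$
Each term is a nonnegative, strictly convex function of $\beta_i+\beta_j$ that tends to infinity in both directions. These pair sums determine $\beta$, so there is a unique minimizer.

*Part (ii).* Let $\beta=b\mathbf 1+u$, where $u$ has at most $s$ nonzero entries. Suppose $b$ and $b'$ both equal $\bar b+O(s/n)$. Then
$$
T_j(\beta)-b'=b-b'+u_j+2q_j-\frac2{n-1}\sum_{i\ne j}\sigma(2b+u_j+u_i).
$$
All but at most $s$ summands equal $\sigma(2\bar b+u_j)+O(s/n)$. So the right side is $a_j+\varphi(u_j)+O(s/n)$. By (i), this applies to both $(\beta^m,b^m)$ and $(\hat\beta,\hat b)$, and it fixes $C_0$.

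*Parts (iii) and (iv).* Take $c$ so small that $\varepsilon<\kappa$. The interval
$$J=\{t:\kappa/2\le\sigma(2\bar b+t)\le1-\kappa/2\}$$
contains $0$, and $\varphi'\le\zeta$ on it. For $|x|\le\varepsilon$, consider the increasing map
$$t\mapsto a_j+\varphi(t)+x=t+2\{q_j-\sigma(2\bar b+t)\}+x.$$
It moves points at or beyond the right end of $J$ strictly left, and points at or beyond the left end strictly right. So it maps $J$ into $J$ and has no fixed point outside $J$.

By (ii) and induction, every $u_j^m$ and $v_j^m$ lies in $J$. For $j\in A$, (2) and (ii) make $\hat u_j$ a fixed point of such a map, so $\hat u_j\in J$. For $j\notin A$, we have $\hat u_j=0$.

Subtracting the two estimates in (ii) now gives (iv). Part (iii) follows from $u_j^0=0$ and
$$|u_j^{m+1}|\le|v_j^m|\le|a_j|+\varepsilon+\zeta|u_j^m|,\qquad |\hat u_j|\le|a_j|+\varepsilon+\zeta|\hat u_j|.\qquad∎$$

### B.2 Proof of Lemma 2

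Let $|a_j|>\varepsilon$. By Lemma 1(ii) and induction, $u_j^m$ is zero or has the sign of $a_j$. Since $\varphi'\ge\frac12$,
$$
|v_j^m|\ge|a_j|+\tfrac12|u_j^m|-\varepsilon.\tag{B.1}
$$

Suppose $\tau>4\varepsilon$. Assume that $A^m=A^1$ and that $|u_j^m|\ge\tau$ on this set, as is true for $m=1$. On $A^1$, (B.1) gives $|v_j^m|\ge\frac32\tau-\varepsilon>\tau+\varepsilon$. Off $A^1$, Lemma 1(ii) gives $|v_j^m|\le\tau+\varepsilon$. So the assumption passes to $m+1$.

Suppose $\tau\le4\varepsilon$, and put $\theta=5\varepsilon/(1-\zeta)$. Fewer than $s$ nodes have $|a_j|>4\varepsilon$. By Lemma 1(iii), fewer than $s$ nodes have $|v_j^m|>\theta$, so all of these are selected. By (B.1), a node with $|a_j|>\theta+\varepsilon$ is among them at every step. ∎

### B.3 Iteration on a fixed support

Among the theorems, only Theorem 3.3(b) uses the next lemma.

**Lemma 3.** *Assume (D), with $s=o(n)$ and $|A|=s$. Start Algorithm 1 from any $\beta^0\in V_A$ with $\|\beta^0\|_\infty\le R$, taking $b^0$ to be its baseline. Suppose $A^m=A$ for all $m\ge1$, and put $r^m=\beta^m-\hat\beta(A)$. There is $\zeta_1=\zeta_1(\kappa,R)<1$ such that, for large $n$,*
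$$
\|r^1\|\le(1+\sqrt{s/n})\|r^0\|,\qquad \|r^{m+1}\|\le\zeta_1\|r^m\|\quad(m\ge1).
$$

*Proof.* For $j\in A$, (2) and the mean value theorem give
$$
r_j^{m+1}=\Big(1-\frac2{n-1}\sum_{i\ne j}w_{ij}\Big)r_j^m-\frac2{n-1}\sum_{i\ne j}w_{ij}r_i^m,
$$
where $w_{ij}\in(0,\frac14]$ are intermediate values of $\sigma'$. The absolute values of the coefficients sum to one. Also, $\hat\beta(A)$ and the baselines are bounded by Lemma 1. Hence all iterates are bounded in the sup norm, and $w_{ij}\ge w$ for some $w=w(\kappa,R)>0$. By Cauchy–Schwarz,
$$|r_j^{m+1}|\le(1-2w)|r_j^m|+\|r^m\|/\sqrt n\qquad(j\in A).$$

For $j\notin A$, we have $r_j^1=r_j^0$, which gives the first bound. For $j\notin A$ and $m\ge1$, the formula for $p_A$ gives
$$r_j^{m+1}=b^m-\hat b=O\Big(\frac s{n^2}\sum_{i\in A}|r_i^m|\Big)=O(s^{3/2}n^{-2})\|r^m\|.$$
Thus $\|r^{m+1}\|\le\{1-2w+O(\sqrt{s/n})\}\|r^m\|$, and we may take $\zeta_1=1-w$. ∎
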